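# Worst-Case Scenarios for Correlated Lognormal Case Durations: a Sharp Threshold for Tractability

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Operating room allocation; Lognormal durations; Fixed-point iterations; Computational complexity

## Abstract

Sagnol et al. generate cuts for robust operating room allocation by maximizing a weighted sum of $n$ independent lognormal durations over a confidence region. Their fixed-point iteration solves this subproblem when $s<\sqrt2$, where $s$ is the radius of the region times the largest standard deviation of a log-duration. We determine how much dependence this result can bear. For any fixed bound on $s$, and correlations of the log-durations at least $-c/(n-1)$, the subproblem has a fully polynomial randomized approximation scheme if $c<1$, and is NP-hard to solve to inverse-polynomial accuracy if $c>1$. We also introduce a parameter $\theta$, equal to $s/\sqrt2$ for independent or nonnegatively correlated durations, and show that: (i) the iteration finds the optimum if $\theta<1$, and can fail for every $\theta>1$; (ii) given a bound $B\ge\max(2,\theta)$, a randomly perturbed iteration reaches relative accuracy $B^{-O(1)}$ in time $2^{O(B^2\log B)}$ times a polynomial; (iii) under the randomized exponential time hypothesis, this exponent cannot be lowered to $o(B^2/\log B)$, for any fixed $s>0$.

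## 1 Introduction

A robust allocation of surgical cases to operating rooms minimizes opening and overtime costs under the worst durations in an uncertainty set [4]. Sagnol et al. [15] take this set to be a confidence region of a lognormal distribution, and solve the model by cutting planes. Once the rooms in overtime have been guessed, finding a cut amounts to maximizing a sum of exponentials over an ellipsoid. This subproblem is not convex. Yet the main result of [15], Proposition 3.3, shows that a fixed-point iteration solves it globally if the durations are independent and $r\sigma_j<\sqrt2$ for all $j$. Here $r$ is the radius of the region and $\sigma_j$ is the standard deviation of the $j$th log-duration.

Cases share staff and equipment, so their durations need not be independent. Both the confidence region and the iteration make sense for any covariance matrix. We ask how far the guarantee extends, first for this iteration and then for any efficient algorithm.

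The answer depends on the negative correlations. Nonnegative correlations of any size leave the constant $\sqrt2$ unchanged. For bounded $r\sigma_j$, correlations down to $-c/(n-1)$ can be handled efficiently if $c<1$, and make the subproblem NP-hard if $c>1$. The instances that locate this threshold have very small variances. We therefore also prove hardness when all $r\sigma_j$ equal any prescribed constant, with correlations of absolute value at most $n^{-1+\delta}$. All our lower bounds concern inverse-polynomial accuracy.

Goldberg, Poss and Marmor [6] showed that separation is weakly NP-hard under a budget on the total deviation. The difficulty there lies in choosing the rooms in overtime, whereas our lower bounds need only one room. The subproblem also occurs in robust geometric programming, whose tractability was raised by Hsiung, Kim and Boyd [7]. Chassein and Goerigk [3] proved co-NP-hardness for polyhedral uncertainty.

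In statistics, the objective is a mixture of von Mises–Fisher densities and the iteration is the directional mean shift, whose convergence was studied by Zhang and Chen [16]. For the global mode of a Gaussian kernel density estimate, Lee et al. [9] combine dimension reduction, Taylor expansion and polynomial system solving. In high dimension, the exponent of their running time grows with the required accuracy. We use the last two of these ingredients, and obtain an exponent that depends only on the contraction constant.

Section 2 defines the subproblem and this constant $\theta$. Section 3 proves that $\theta<1$ is the sharp condition for the iteration, and gives an algorithm for larger $\theta$. Section 4 contains the lower bounds, which are our main results. Section 5 draws some practical consequences. As in [15], blocks of cases are called *jobs* and rooms are called *machines*.

## 2 Problem Formulation

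We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^T$.

There are $n\ge2$ jobs and $p$ machines. An allocation $(x,z)$ with durations $d$ costs
$$\sum_m c^f_mz_m+c^o_m\Big(\sum_jx_{jm}d_j-T_m\Big)^+ .$$
Let $\log d\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is positive definite, with variances $\sigma_j^2$ and correlations $\rho_{ij}$. The *separation problem* maximizes the cost over
$$\mathcal D_r=\{d:\ (\log d-\mu)^T\Sigma^{-1}(\log d-\mu)\le r^2\}.$$
Enumerating the $2^p$ sets of machines in overtime leaves problems of the form $\max_{d\in\mathcal D_r}\sum_jv_jd_j$ with $v\ge0$, $v\ne0$; see [15, Section 3.2].

Let $a_1,\dots,a_n$ be any vectors with Gram matrix $\Gamma=r^2\Sigma$, and put $q_j=v_je^{\mu_j}$. The *subproblem* is
$$f^*=\max_{\|w\|\le1}f(w),\qquad f(w)=\sum_{j=1}^nq_je^{a_j^Tw}.\tag{1}$$
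In complexity statements, the input consists of rational $q$ and $\Gamma$, of total encoding length $L$.

Put $s=\max_j\|a_j\|=\max_jr\sigma_j$, and note that $\log f$ is $s$-Lipschitz. The $a_j$ are linearly independent, so $\nabla f$ never vanishes. By the Karush–Kuhn–Tucker conditions, every maximizer is therefore a fixed point of
$$g(w)=\nabla f(w)/\|\nabla f(w)\| .$$
For diagonal $\Sigma$, this is the map that Algorithm 2 of [15] iterates, starting from $w=0$.

Let $K$ be the convex cone generated by the $a_j$. Let $\kappa$ be the smallest nonnegative number such that
$$x^Tx'\ge-\kappa\|x\|\|x'\|\qquad\text{for all }x,x'\in K.$$
Thus no two nonnegative combinations of log-durations have correlation below $-\kappa$. Since $K$ is closed and pointed, $\kappa<1$. Define
$$\theta=\frac{s(1+\kappa)}{\sqrt{2(1-\kappa)}},\qquad \tau=\sqrt{\frac{1+\kappa}{1-\kappa}},\qquad\text{so that}\quad s\le\tau s\le\sqrt2\,\theta .\tag{2}$$
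The pairwise correlations give a simple bound on $\kappa$.

**Lemma 2.1.** *If $\sum_{j\ne i}(-\rho_{ij})^+\le c<1$ for all $i$, then $\kappa\le c$. In particular, this holds if all correlations are at least $-c/(n-1)$, with $0\le c<1$.*

*Proof.* Write the correlation matrix as $C=I+P-N$, where $P$ and $N$ hold the positive and negative parts of its off-diagonal entries. The matrix $S=cI-N$ is diagonally dominant, hence positive semidefinite. Both $C-S=(1-c)I+P$ and $cC-S=cP+(1-c)N$ have nonnegative entries. For $x,y\ge0$, it follows that
$$x^TCy\ge x^TSy\ge-\sqrt{x^TSx\;y^TSy}\ge-c\sqrt{x^TCx\;y^TCy}.$$
Since $C$ is the Gram matrix of the normalized generators of $K$, the claim follows. □

The next lemma limits cancellation inside $K$.

**Lemma 2.2.** *Let $\nu\ge0$ and $h=\sum_j\nu_ja_j$. Write $h[\xi]=\sum_j\xi_j\nu_ja_j$.*

*(i) For $\xi\in\mathbb R^n$, we have $\|h[\xi]\|\le\tau\|\xi\|_\infty\|h\|$.*

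*(ii) For a random vector $\xi\in\mathbb R^n$, we have $\mathbb E\|h[\xi]\|^2\le\frac\pi2\tau^2\|h\|^2\max_j\mathbb E\xi_j^2$.*

*Proof.* For (i), by homogeneity and convexity we may assume $\xi\in\{\pm1\}^n$. Then $h=x+x'$ and $h[\xi]=x-x'$, with $x,x'\in K$. Put $Q=\|x\|^2+\|x'\|^2$. From $2x^Tx'\ge-\kappa Q$ we get $\|x-x'\|^2\le(1+\kappa)Q$ and $\|x+x'\|^2\ge(1-\kappa)Q$.

For (ii) we use the $\pi/2$ theorem, also called the little Grothendieck inequality [11]. It states that for a positive semidefinite matrix $M$ and vectors $u_j$ of norm at most one in a Hilbert space,
$$\sum_{i,j}M_{ij}\langle u_i,u_j\rangle\le\frac\pi2\max_{\chi\in\{\pm1\}^n}\chi^TM\chi .$$
Take $M_{ij}=\nu_i\nu_ja_i^Ta_j$, let the $u_j$ be the rescaled $\xi_j$ in $L^2$, and bound the maximum by (i). □

## 3 Solving the separation problem

### 3.1 The exact range of the fixed-point iteration

Let $K^{(2)}$ be the set of unit vectors of $K$. We measure distances on it by angles, in place of the Hilbert metric used in [15].

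**Theorem 3.1.** *The map $g$ is $\theta$-Lipschitz on $K^{(2)}$. If $\theta<1$, then (1) has a unique maximizer, and the iterates of $g$ converge linearly to it from every starting point.*

*Proof.* All values of $g$ lie in $K^{(2)}$. Let $w\in K^{(2)}$, and let $u$ be a unit vector orthogonal to $w$. Put $\nu_j=q_je^{a_j^Tw}$ and $\xi_j=a_j^Tu$. Then $h=\nabla f(w)$ and
$$g'(w)u=\Pi\,h[\xi]/\|h\|,$$
where $\Pi$ is the orthogonal projection onto $h^\perp$. Adding a constant to all $\xi_j$ does not change this vector. So Lemma 2.2(i) gives
$$\|g'(w)u\|\le\tfrac\tau2\,(\xi_i-\xi_l),$$
where $\xi_i$ and $\xi_l$ are the largest and smallest entries of $\xi$.

The vector $w$ is a nonzero nonnegative combination of the $a_j$, and $w^Tu=0$. Hence $\xi_i\ge0\ge\xi_l$, and
$$\xi_i-\xi_l\le s\Big(\frac{a_i}{\|a_i\|}-\frac{a_l}{\|a_l\|}\Big)^Tu\le s\sqrt{2(1+\kappa)} .$$
Thus $\|g'(w)u\|\le\theta$. The shorter great-circle arc between two points of $K^{(2)}$ stays in $K^{(2)}$, and integrating along it proves the Lipschitz bound. The rest follows from Banach's fixed point theorem. □

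For nonnegative correlations, $\kappa=0$ and the condition reads $s<\sqrt2$. For every $\kappa$, the condition is best possible. The example is a symmetric bimodal mixture of two von Mises densities, a classical object in directional statistics.

**Proposition 3.2.** *Let $\kappa\in[0,1)$ and $s>0$ be such that $\theta>1$. There is an instance with two jobs and these parameters on which the iteration started at $0$ stays at a nonoptimal point.*

*Proof.* Take $q=(1,1)$ and $a_{1,2}=s(\alpha,\pm\beta)$, with $\alpha=\sqrt{(1-\kappa)/2}$ and $\beta=\sqrt{(1+\kappa)/2}$. The correlation is $-\kappa$. By symmetry, $g(0)=g(e_1)=e_1$. However,
$$\log f(\cos t,\sin t)=s\alpha\cos t+\log\big(2\cosh(s\beta\sin t)\big)$$
has second derivative $s^2\beta^2-s\alpha=s\alpha(\theta-1)>0$ at $t=0$. □

### 3.2 Beyond contraction

**Theorem 3.3.** *Suppose that an integer $B\ge\max(2,\theta)$ and $\varepsilon\in(0,\frac12]$ are given. With probability at least $2/3$, one can find a feasible $w$ with $f(w)\ge(1-\varepsilon)f^*$*

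*(a) in time $(B/\varepsilon)^{O(B^2)}L^{O(1)}$ on a randomized Turing machine;*

*(b) with $(B+\log\frac1\varepsilon)^{O(B^2)}n^{O(1)}$ operations on real numbers, where arithmetic operations, comparisons, square roots, exponentials and Gaussian samples have unit cost.*

We prove (a) here and (b) in the appendix. Take the $a_j\in\mathbb R^n$ from the Cholesky factor of $\Gamma$. Let $g_\eta$ be the map $g$ for the modified weights $q_je^{-\eta^2\|a_j\|^2/2}$. The algorithm is
$$w_0=0,\qquad w_{t+1}=g_{\eta_t}(w_t+\eta_tZ_t),\qquad\eta_t=\frac{2^{-t}}{16B},\tag{3}$$
where the $Z_t$ are independent standard Gaussian vectors. Random Gaussian reweightings of this kind appear in stochastic localization [5] and in the rounding of sum-of-squares relaxations [2]. The point here is that a step succeeds with a probability that does not depend on $n$.

**Lemma 3.4.** *Let $w^*$ be a fixed point of $g$, let $\|w-w^*\|\le\delta\le1$ with $\delta>0$, and put $\eta=\delta/(16B)$. For a standard Gaussian vector $Z$,*
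$$\mathbb P\big[\|g_\eta(w+\eta Z)-w^*\|\le\delta/2\big]\ge\tfrac14e^{-256B^2}.$$

*Proof.* First let $w=w^*$. Put $\nu_j=q_je^{a_j^Tw^*}$, so that $h=\|h\|w^*$. Then $g_\eta(w^*+\eta Z)$ is the normalization of $h+h[\xi]$, where
$$\xi_j=e^{\eta a_j^TZ-\eta^2\|a_j\|^2/2}-1,\qquad \mathbb E\xi_j^2=e^{\eta^2\|a_j\|^2}-1\le2\eta^2s^2 .$$
By Lemma 2.2(ii) and (2), $\mathbb E\|h[\xi]\|^2\le2\pi B^2\eta^2\|h\|^2$. By Markov's inequality, $\|h[\xi]\|/\|h\|\le4B\eta=\delta/4$ with probability at least $\frac12$. Normalizing a vector at most doubles its distance to the unit vector $w^*$. So the set $A=\{y:\|g_\eta(y)-w^*\|\le\delta/2\}$ has probability at least $\frac12$ under $\mathcal N(w^*,\eta^2I)$.

The density of this law with respect to $\mathcal N(w,\eta^2I)$ has second moment $e^{\|w-w^*\|^2/\eta^2}\le e^{256B^2}$. The Cauchy–Schwarz inequality gives $\frac14\le e^{256B^2}\,\mathbb P[w+\eta Z\in A]$. □

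*Proof of Theorem 3.3(a).* Let $w^*$ be a maximizer, and let $T=\lceil\log_2(4B/\varepsilon)\rceil$. By Lemma 3.4, $\|w_T-w^*\|\le2^{-T}$ with probability at least $2^{-O(B^2T)}$. In that case $\log f(w_T)\ge\log f^*-\varepsilon/2$. We repeat (3) $2^{O(B^2T)}$ times and keep the best point.

It remains to control rounding. By Lemma 2.2(i), $\|g_\eta'\|\le\tau s\le2B$ on all of $\mathbb R^n$. So it suffices to generate the Gaussian vectors, and to evaluate each step, with absolute error $(2B)^{-O(T)}$. Runs in which a Gaussian coordinate exceeds a suitable polynomial in $n,B,T$ can be discarded, at a loss of at most half of the success probability. The normalizing constants satisfy $\|\sum_j\nu_ja_j\|^2\ge\lambda_{\min}(\Gamma)\|\nu\|^2$, and $\lambda_{\min}(\Gamma)\ge2^{-L^{O(1)}}$. Each step therefore takes time polynomial in $L$, $B$ and $T$. □

## 4 Lower bounds

All estimates in this section are for sufficiently large graphs. Smaller graphs can be handled by enumeration.

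### 4.1 The threshold for negative correlations

**Theorem 4.1.** *Fix $s_0>0$ and $c\ge0$. Consider the instances of (1) with $s\le s_0$ and all correlations at least $-c/(n-1)$.*

*(a) If $c<1$, there is a fully polynomial randomized approximation scheme.*

*(b) If $c>1$, it is NP-hard to compute $f^*$ with relative error $n^{-23}$, even if $q=\mathbf 1$ and all correlations lie in $[-c/(n-1),0]$. Hence there is no such scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* If $c<1$, Lemma 2.1 bounds $\theta$ by a constant, and Theorem 3.3(a) applies.

For (b), we choose a covariance matrix that almost cancels the linear term of $f$ and makes the quadratic term maximal on a whole sphere. The cubic term then decides. We make it equal to Nesterov's cubic form for the clique number [12].

*The cubic form.* Take a graph with $\ell$ edges, no isolated vertex, and clique number $\omega$. We build a matrix $\Xi$ with one column for each vertex and one for each edge.

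- For each edge $uv$, include the four rows supported on the triple of columns $u,v,uv$ whose three entries are $\pm1$ with product $1$.
- For each column $i$ that lies in $\ell_i$ triples, include $2(\ell-\ell_i)$ copies of each of the rows $e_i^T$ and $-e_i^T$.

The number $n$ of rows satisfies $4\ell\le n=O(\ell^2)$, and
$$\Xi^T\mathbf 1=0,\qquad\Xi^T\Xi=4\ell I,\qquad\sum_j(\Xi x)_j^3=24\sum_{uv\in E}x_ux_vx_{uv}.$$

Let $U$ be the range of $\Xi$. By the Motzkin–Straus theorem [10], the maximum of $\sum_{uv\in E}y_uy_v$ over the standard simplex is $\frac12(1-1/\omega)$. Consider unit vectors $x$ whose vertex part has squared norm $t$. By Cauchy–Schwarz, the maximum of $\sum_{uv} x_ux_vx_{uv}$ over them is $t\sqrt{1-t}\sqrt{(1-1/\omega)/2}$. The best choice is $t=2/3$, which gives
$$M:=\max_{u\in U,\ \|u\|=1}\sum_ju_j^3=\ell^{-3/2}\sqrt{\tfrac23(1-1/\omega)} .$$
Since $\ell,\omega\le n$, different values of $\omega$ give values of $M$ that are $\Omega(n^{-7/2})$ apart.

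*The instance.* Let $\Pi=\Xi\Xi^T/(4\ell)$ be the projection onto $U$. Put $\eta=n^{-2}$, $\beta=n^{-6}$, $q=\mathbf 1$, and
$$\Gamma=\beta^2\big(\eta\Pi+(1-\eta)(I-J/n)\big)+\beta^8J .$$
This matrix is rational and positive definite. Entrywise, $\Gamma/\beta^2=I-J/n+O(n^{-2})$. So all correlations equal $-1/n+O(n^{-2})$, and $s=O(\beta)$. The instance thus belongs to the required class.

*Its value.* Let the $a_j$ be the rows of $\Gamma^{1/2}$. Write $w=t\mathbf 1/\sqrt n+u+z$, with $u\in U$ and $z$ orthogonal to $U$ and $\mathbf 1$. Put $y=u+\sqrt{1-\eta}\,z$. Then $a_j^Tw=\beta^4t+\beta y_j$ and $\sum_jy_j=0$. On the unit ball,
$$f(w)=n+\frac{\beta^2}2\big(\|u\|^2+(1-\eta)\|z\|^2\big)+\frac{\beta^3}6\sum_jy_j^3+O(n\beta^4).$$
The function $\sum_jy_j^3$ is $3$-Lipschitz on the unit ball, so it is at most $M+3\|z\|$. Moreover,
$$-\tfrac12\eta\beta^2\|z\|^2+\tfrac12\beta^3\|z\|\le\beta^4/(8\eta).$$
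This proves the upper bound in
$$f^*=n+\frac{\beta^2}2+\frac{\beta^3}6M+O(n^{-22}).$$
The lower bound follows by taking for $w$ a unit vector of $U$ that attains $M$.

The possible values of $\beta^3M$ are $\Omega(n^{-21.5})$ apart, and $f^*=O(n)$. An estimate of $f^*$ with relative error $n^{-23}$ therefore determines $\omega$. □

### 4.2 Jobs with a prescribed variance

We next show that small variances are not the cause of hardness, and that the exponent in Theorem 3.3 is nearly optimal. Both results use the following encoding of Max-Cut.

Let $G$ be a loopless multigraph with $k$ vertices, at most $k^2/2$ edges, and maximum cut size $\operatorname{mc}(G)$. For $0<\beta\le k^{-1/3}$ with $\beta^2$ rational, put
$$b=\beta^2/2,\qquad\gamma=\beta^2k^{-7},\qquad q(\xi)=1-\gamma\sum_{uv\in E}\xi_u\xi_v .$$
Note that $q(\xi)\in[\frac12,\frac32]$ on $\{\pm1\}^k$. With $\xi$ uniform on $\{\pm1\}^k$, define
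$$\bar f(t,x)=\mathbb E\big[q(\xi)\,e^{bt+\beta\xi^Tx}\big],\qquad t^2+\|x\|^2\le1 .$$

**Lemma 4.2.** *An estimate of $\max\log\bar f$ with absolute error $O(\beta^4k^{-9})$ determines $\operatorname{mc}(G)$ in polynomial time.*

*Proof.* By independence of the coordinates of $\xi$,
$$\bar f(t,x)=e^{bt}\,\big(1+\gamma Q(x)\big)\prod_i\cosh(\beta x_i),\qquad Q(x)=-\sum_{uv\in E}\tanh(\beta x_u)\tanh(\beta x_v).\tag{4}$$
The best $t$ is $\sqrt{1-\|x\|^2}$. With this choice and $y_i=x_i^2$, we have $\log\bar f=\Psi(y)+\log(1+\gamma Q(x))$, where
$$\Psi(y)=b\sqrt{1-\textstyle\sum_iy_i}+\sum_i\psi(y_i),\qquad\psi(y)=\log\cosh(\beta\sqrt y).$$

On $[0,1]$, the power series of $\psi$ gives $\psi'=\beta^2/2+O(\beta^4)$ and $\psi''=-\beta^4/6+O(\beta^6)\le-\beta^4/12$. So $\Psi$ is symmetric and strongly concave. It has a unique maximizer $y^*=(\lambda/k)\mathbf 1$, and
$$\Psi(y)\le\Psi(y^*)-\beta^4\Delta^2/24,\qquad\Delta=\|y-y^*\| .$$
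The derivative of $\Psi((\lambda/k)\mathbf 1)$ with respect to $\lambda$ is $\psi'(\lambda/k)-\beta^2/(4\sqrt{1-\lambda})$. It is positive on $[0,\frac12]$, so $\lambda\ge\frac12$.

Put $\alpha=\tanh(\beta\sqrt{\lambda/k})$, so that $\beta^2/(4k)\le\alpha^2\le\beta^2/k$. Let $\chi\in\{\pm1\}^k$ be a sign vector of $x$. Then $\big||x_i|-\sqrt{\lambda/k}\big|\le\sqrt{2k}\,\Delta$, whence $|\tanh(\beta x_i)-\alpha\chi_i|\le\beta\sqrt{2k}\,\Delta$. Both $|\tanh(\beta x_i)|$ and $\alpha$ are at most $\beta$. Summing over the edges gives
$$Q(x)\le\alpha^2\big(2\operatorname{mc}(G)-|E|\big)+\sqrt2\,\beta^2k^{5/2}\Delta .$$
Also,
$$\sqrt2\,\gamma\beta^2k^{5/2}\Delta-\beta^4\Delta^2/24\le12\gamma^2k^5=12\beta^4k^{-9}.$$
Together with $\log(1+\gamma Q)\le\gamma Q$, this proves the upper bound in
$$\max\log\bar f=\Psi(y^*)+\gamma\alpha^2\big(2\operatorname{mc}(G)-|E|\big)+O(\beta^4k^{-9}).$$
For the lower bound, take $x=\sqrt{\lambda/k}\,\chi$ for a maximum cut $\chi$, and use $\log(1+\gamma Q)\ge\gamma Q-\gamma^2Q^2$.

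Finally, $\gamma\alpha^2\ge\beta^4k^{-8}/4$, which dominates the error. The numbers $\Psi(y^*)$ and $\alpha$ depend only on $k$ and $\beta$, and can be computed by bisection on $\lambda$. □

The *randomized exponential time hypothesis* states that for some $c_0>0$, no bounded-error algorithm solves 3-SAT with $N$ variables in time $O(2^{c_0N})$. It excludes time $2^{o(k)}$ for Max-Cut on multigraphs with $k$ vertices and $O(k)$ edges. This follows from the sparsification lemma [8] and the linear-size reductions through not-all-equal satisfiability [13, Chapter 9].

**Theorem 4.3.** *Fix a rational $s>0$. Consider the instances of (1) with $r\sigma_j=s$ and $q_j\in[\frac12,\frac32]$ for all $j$.*

*(a) For every $\delta\in(0,1)$, it is NP-hard to compute $f^*$ with relative error $n^{-3}$, even if $|\rho_{ij}|\le n^{-1+\delta}$ for all $i\ne j$.*

*(b) Under the randomized exponential time hypothesis, no bounded-error algorithm that is given an integer $B\ge\max(2,\theta)$ computes $f^*$ with relative error $B^{-22}$ in time $2^{o(B^2/\log B)}L^{O(1)}$.*

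By Theorem 4.1(a), the exponent $-1$ in (a) is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By Theorem 3.3(a), the task in (b) can be done in time $2^{O(B^2\log B)}L^{O(1)}$.

*Proof.* Implied constants may depend on $s$. By (4), $\bar f$ is bounded above and away from zero. So in both parts we build an instance with $f^*/n=\max\bar f+O(\beta^4k^{-9})$, and apply Lemma 4.2.

**(a)** By [1], one can construct in polynomial time a list $\xi_1,\dots,\xi_M\in\{\pm1\}^k$, with $M=O(k^3)$, on which any six coordinates are uniformly distributed. Let $\beta=k^{-N}$ for a constant integer $N\ge12$, and let $R=k/\beta^2$. There are $n=MR$ jobs $(i,l)$, with weights $q(\xi_i)$ and vectors
$$a_{il}=\big(b,\ \ \beta\xi_i,\ \ \zeta\,e_i\otimes(e_l-\mathbf 1/R),\ \ \beta^5e_{(i,l)}\big).$$
Here $\zeta\le2s$ is chosen so that $\|a_{il}\|=s$. The Gram matrix is rational, and the last block makes it positive definite. Its off-diagonal entries are $O(k\beta^2)=O(k^{1-2N})$, while $n=O(k^{2N+4})$. For $N$ large enough in terms of $\delta$, this gives $|\rho_{ij}|\le n^{-1+\delta}$.

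Dropping the last block changes $\log f$ by at most $\beta^5$. After doing so, write $w=(t,x,z)$, and let $\bar z_i$ be the mean of the $z_{il}$ over $l$. Then
$$\frac{f(w)}n=\frac1M\sum_iq(\xi_i)\,e^{bt+\beta\xi_i^Tx}\cdot\frac1R\sum_le^{\zeta(z_{il}-\bar z_i)} .$$
In the inner average, the exponents sum to zero and their squares sum to at most $\zeta^2\|z\|^2$. This average is therefore at most $1+O(\|z\|^2/R)$. Replacing $(t,z)$ by $(\sqrt{t^2+\|z\|^2},0)$ preserves feasibility, and multiplies $e^{bt}$ by at least $1+b\|z\|^2/2$. Since $bR=k/2$ is large, the maximum is attained with $z=0$.

Now expand $e^{\beta\xi^Tx}$ to order four. The product of the expansion with $q(\xi)$ has degree at most six in $\xi$, so its averages over the list and over $\{\pm1\}^k$ agree. The remainder is $O((\beta\sqrt k)^5)=O(\beta^4k^{-9})$. Hence $f^*/n=\max\bar f+O(\beta^4k^{-9})$. As $n^{-3}\le\beta^6\le\beta^4k^{-9}$, part (a) follows.

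**(b)** Let $\beta^2=s^2/(4k)$ and $n=k^{24}$, so that $\beta^4k^{-9}$ is a constant times $k^{-11}$. Draw $\xi_1,\dots,\xi_n\in\{\pm1\}^k$ independently and uniformly. Job $j$ has weight $q(\xi_j)$ and vector
$$a_j=(b,\ \beta\xi_j,\ \zeta e_j),\qquad\zeta^2=\tfrac34s^2-b^2 .$$
Again $\|a_j\|=s$, and the Gram matrix is rational and positive definite.

*The value.* For $w=(t,x,z)$ in the unit ball, setting $z=0$ changes $f/n$ by $O(\|z\|_1/n)=O(k^{-12})$. For the sampling error we use the standard kernel argument. Let $\phi(x)=(x^{\otimes i}/\sqrt{i!})_{i\ge0}$, so that $\langle\phi(x),\phi(x')\rangle=e^{x^Tx'}$. Then
$$\frac{f(t,x,0)}n-\bar f(t,x)=e^{bt}\langle Y,\phi(x)\rangle,\qquad Y=\frac1n\sum_jq(\xi_j)\phi(\beta\xi_j)-\mathbb E\big[q(\xi)\phi(\beta\xi)\big].$$
We have $\|\phi(x)\|^2\le e$ and $\mathbb E\|Y\|^2\le\frac94e^{s^2/4}/n$. Hence $f^*/n=\max\bar f+O(k^{-11})$ with probability $1-O(k^{-2})$.

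*The parameter $\theta$.* For a unit vector $u$ and a set $S$ of $k$ jobs, Hoeffding's inequality gives
$$\mathbb P\Big[u^T\sum_{j\in S}\xi_j>7k\sqrt{\log k}\Big]\le k^{-49k/2}.$$
Take a union bound over the at most $k^{24k}$ sets $S$, and over a $\frac12$-net of the unit sphere with at most $5^k$ points. With probability $1-o(1)$, all these sets satisfy $\|\sum_{j\in S}\xi_j\|\le14k\sqrt{\log k}$.

On this event, for each unit vector $u$, fewer than $k$ jobs have $u^T\xi_j>14\sqrt{\log k}$. These jobs still satisfy $u^T\xi_j\le\sqrt k$. Consequently, for all $\nu\ge0$,
$$\Big\|\sum_j\nu_j\xi_j\Big\|\le14\sqrt{\log k}\,\|\nu\|_1+k\|\nu\| .$$

Split $x=\sum_j\nu_ja_j\in K$ into its middle block $x_1=\beta\sum_j\nu_j\xi_j$ and the rest, $x_2=(b\|\nu\|_1,\zeta\nu)$. The last inequality gives $\|x_1\|\le A\|x_2\|$, with
$$A=14\sqrt{\log k}\,\beta/b+k\beta/\zeta=O(\sqrt{k\log k}).$$
The entries of $x_2$ are nonnegative. So for $x,x'\in K$,
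$$x^Tx'\ge-\|x_1\|\|x_1'\|\ge-\frac{A^2}{1+A^2}\|x\|\|x'\| .$$
Thus $1-\kappa\ge1/(1+A^2)$, and $\theta^2\le2s^2(1+A^2)=O(k\log k)$.

We can therefore choose $B\ge\sqrt k$ of order $\sqrt{k\log k}$, such that $B\ge\theta$ with probability $1-o(1)$. Then $B^{-22}\le k^{-11}$ and $B^2/\log B=O(k)$. An algorithm as in (b) would solve Max-Cut with bounded error in time $2^{o(k)}$. □

## 5 Managerial implications

First, a planner can add nonnegative correlations to the duration model, for instance a delay factor common to one day, and keep the iteration of [15]. It remains exact when $r\sigma_j<\sqrt2$ for all $j$.

Second, negative correlations should be added up for each job. If every such total is at most $0.1$ in absolute value, the iteration is exact for $s\le1.21$. If it is at most $0.5$, the guarantee holds for $s<2/3$. Checking that each correlation is small on its own is not enough.

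Third, the hardness is already present with one room. With all jobs on one machine and medians $q_j$, the worst-case overtime is $(f^*-T)^+$. By bisection on $T$, deciding whether any overtime can occur is NP-hard on the instances of Theorems 4.1(b) and 4.3(a).

## 6 Conclusion

The condition $r\sigma_j<\sqrt2$ of [15] is the case $\kappa=0$ of the sharp condition $\theta<1$. For bounded $r\sigma_j$, efficient approximation survives correlations down to $-c/(n-1)$ when $c<1$, and is NP-hard when $c>1$. At accuracy $B^{-22}$, and under the randomized exponential time hypothesis, the best exponent of the running time is $B^2$ up to logarithmic factors. The constants in Theorem 3.3 are large, and we make no claim that this algorithm is practical.

We have not settled the boundary case $c=1$. Also, the instances of Theorem 4.3(b) have $\kappa$ close to $1$, so a better dependence on $s$ may be possible for nonnegative correlations.

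## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

[2] B. Barak, P.K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proceedings of STOC*, 2017.

[3] A. Chassein and M. Goerigk. Robust geometric programming is co-NP hard. Preprint, Technische Universität Kaiserslautern, 2014.

[4] B.T. Denton, A.J. Miller, H.J. Balasubramanian, and T.R. Huschka. Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research*, 58(4):802–816, 2010.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

[6] N. Goldberg, M. Poss, and Y.N. Marmor. Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

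[7] K.-L. Hsiung, S.-J. Kim, and S. Boyd. Tractable approximate robust geometric programming. *Optimization and Engineering*, 9:95–118, 2008.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[9] J.C.H. Lee, J. Li, C. Musco, J.M. Phillips, and W.M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673.

[10] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[11] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[12] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[13] C.H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

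[14] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3):255–299, 1992.

[15] G. Sagnol, C. Barner, R. Borndörfer, M. Grima, M. Seeling, C. Spies, and K. Wernecke. Robust allocation of operating rooms: a cutting plane approach to handle lognormal case durations. *European Journal of Operational Research*, 271(2):420–435, 2018. Numbering follows ZIB Report 16-18 (July 2018).

[16] Y. Zhang and Y.-C. Chen. Kernel smoothing, mean shift, and their learning theory with directional data. arXiv:2010.13523.

## Appendix A Proof of Theorem 3.3(b)

Let $w^*$ be a maximizer, and put $\delta=10^{-5}B^{-4}$. By Lemma 3.4, with probability at least $2/3$, one of $B^{O(B^2)}$ runs of (3) with $O(\log B)$ steps ends at a point $\bar w$ with $\|\bar w-w^*\|\le\delta$. We apply the procedure below to the end point of every run, and keep the best feasible output. It suffices to analyze it for $\bar w$.

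The procedure is a Lyapunov–Schmidt reduction to $O(B^2)$ variables, followed by Taylor expansion and polynomial system solving as in [9].

**Local estimates.** Scale $q$ so that $\|\nabla f(\bar w)\|=1$. Put $G(y)=\nabla f(\bar w+y)$ for $y\in\mathbb C^n$, and let $H=G'(0)$. Lemma 2.2(i) holds for complex $\xi$ with an extra factor $\sqrt2$. If $s\|y\|\le1$, then $|e^{a_j^Ty}-1|\le2s\|y\|$. With (2), this gives
$$\|G(y)-G(0)\|\le4B\|y\|,\qquad\|G'(y)-H\|\le6B^2\|y\| .\tag{5}$$
Lemma 2.2(ii), with $\xi_j=a_j^TZ$ and $Z$ standard Gaussian, gives $\|H\|_F^2=\mathbb E\|HZ\|^2\le\pi B^2$.

Start with $V=\{0\}$. As long as some unit vector $u\perp V$ has $u^THu>\frac18$, add it to $V$. Symmetric Gaussian elimination finds such a vector if one exists. The bound on $\|H\|_F$ shows that the process ends with $\dim V\le64\pi B^2$. Let $\Pi$ be the projection onto $V^\perp$. Since $H$ is positive semidefinite, $\|\Pi H\Pi\|\le\frac18$.

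**Eliminating $V^\perp$.** Put $R=1/(100B^2)$ and $R'=R/(40B)$. For $\omega=(u,\lambda)\in V\times\mathbb R$ and $z\in V^\perp$, and likewise on the complexifications of these spaces, define
$$\Phi_\omega(z)=\Pi\big((1+\lambda)G(u+z)-\bar w\big).$$
Write $w^*-\bar w=u^*+z^*$, with $u^*\in V$ and $z^*\in V^\perp$. We have $\nabla f(w^*)=\Lambda w^*$, and (5) gives $|\Lambda-1|\le4B\delta$. For $\omega^*=(u^*,1/\Lambda-1)$, it follows that
$$\Phi_{\omega^*}(z^*)=z^*,\qquad\|\omega^*\|\le9B\delta\le R'/2,\qquad\|G(0)-\bar w\|\le9B\delta\le R'/2 .$$

Let $\omega$ be complex with $\|\omega\|\le R'$. On the ball $\|z\|\le R$, (5) yields
$$\|\Phi_\omega'(z)\|\le2\big(\tfrac18+12B^2R\big)\le\tfrac12,\qquad\|\Phi_\omega(0)\|\le8BR'+\tfrac32R'\le R/4 .$$
So $\Phi_\omega$ is a $\frac12$-contraction of this ball.

For an integer $D$, let $z_D(\omega)$ be the $D$th iterate of $\Phi_\omega$ from $0$. It is an entire function of $\omega$, it is bounded by $R$ for $\|\omega\|\le R'$, and $\|z_D(\omega^*)-z^*\|\le2^{-D}R$. By Cauchy's estimates, its homogeneous part of degree $i$ has norm at most $R(\|\omega\|/R')^i$.

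Let $W(\omega)$ be the Taylor polynomial of degree $D$ of $\bar w+u+z_D(\omega)$ at $0$. Its coefficients are real. Arithmetic on truncated power series computes them with $D^{O(B^2)}n^{O(1)}$ operations. The bounds above give
$$\|W(\omega^*)-w^*\|\le2^{-D},\tag{6}$$
and $\|W(\omega)-\bar w\|\le1$ for $\|\omega\|\le3R'/4$. By the Schwarz lemma,
$$\|W(\omega')-W(\omega)\|\le8\|\omega'-\omega\|/R'\quad\text{if }\|\omega\|\le R'/2,\ \|\omega'-\omega\|\le R'/4 .\tag{7}$$

**Solving the reduced problem.** Take $D=C\lceil B+\log\frac1\varepsilon\rceil$, with $C$ a large absolute constant. Let $f_D$ be obtained from $f$ by replacing the exponential with its Taylor polynomial of degree $D$. For $\|w\|\le2$,
$$|f_D(w)/f(w)-1|\le e^{4s}(2s)^{D+1}/(D+1)!\le2^{-D}.$$
Consider the following system in the real variable $\omega$:
$$\|\omega\|^2\le R'^2/4,\qquad\|W(\omega)\|^2\le(1+2^{-D})^2,\qquad f_D(W(\omega))\ge y .$$
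By (6), $\omega^*$ satisfies the first two constraints.

Renegar's algorithm [14] decides a system of $m$ polynomial inequalities of degree $d$ in $k$ real variables with $(md)^{O(k)}$ arithmetic operations and comparisons. We use it to bisect on $y\in[0,2e^{2s}f(0)]$, until we have a feasible $y$ within $2^{-D}f(0)$ of the largest one. We then bisect on the coordinates of $\omega$, which adds two linear constraints for each coordinate. This yields a point $\omega'$ within $2^{-D}R'/8$ of a solution $\omega$. The total cost is $D^{O(B^2)}n^{O(1)}$.

Return the projection $w$ of $W(\omega')$ onto the unit ball. By (7), $\|w-W(\omega)\|\le3\cdot2^{-D}$. Moreover, $f_D(W(\omega))\ge f_D(W(\omega^*))-2^{-D}f^*$. Using (6), the bound on $f_D/f$, and the Lipschitz constant of $\log f$, we obtain
$$\log f(w)\ge\log f^*-O(B\,2^{-D})\ge\log f^*-\varepsilon .\qquad□$$
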